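# Polynomial Matrix Completion Below the Feature-Rank Bound for Nearly Flat Polynomial Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial matrix completion (PMC) fills in a matrix by minimizing the rank of its polynomial features or, in practice, a relaxation of that rank. Its sample complexity is usually estimated from the feature rank. For degree-$\alpha$ maps of $d$ latent variables and a fixed kernel degree, the estimate is of order $d^\alpha$ entries per column. This paper shows that the estimate is not a lower bound for the relaxations. Our examples are wide, full-rank matrices whose columns are random points on a nearly flat polynomial graph. When the higher-order kernel coefficients are small and the curvature is smaller still, a truncated Schatten penalty recovers the matrix exactly from $d+1$ random entries per column. For an incoherent quadratic model, we determine the sampling threshold of the feature-space nuclear norm up to logarithmic factors. In one instance the nuclear norm needs $d\,\mathrm{polylog}\,d$ entries per column, while rank minimization and Schatten-$1/2$ minimization need order $d^2$ with every quadratic inner-product kernel. All guarantees concern global minimizers.

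## 1 Introduction

Low-rank matrix completion (LRMC) recovers $X\in\mathbb R^{m\times n}$ from the entries in a set $\Omega$ by minimizing the rank or the nuclear norm (Candès and Recht 2009). It cannot recover a generic matrix of full rank. Fan, Zhang, and Udell (2020) consider columns $x_j=f(z_j)$, where $f:\mathbb R^d\to\mathbb R^m$ is a polynomial map of degree $\alpha$. They apply a degree-$q$ feature map $\phi$ to each column and solve

$$\min_{\hat X}\ \mathcal R(\phi(\hat X))\quad\text{subject to}\quad \hat X_{ij}=X_{ij}\ \text{ for }(i,j)\in\Omega. \tag{1}$$

Here $\mathcal R$ is the rank or, for $0<p\le1$ and nondecreasing weights $w_i$, one of

$$\mathcal R_1=\sum_i\sigma_i^p,\qquad \mathcal R_2=\sum_{i>s}\sigma_i^p,\qquad \mathcal R_3=\sum_iw_i\sigma_i^p .$$

The last two penalties define their methods PMC-S and PMC-W. We say that $\mathcal R$ *recovers* $X$ if $X$ is the unique global minimizer of (1).

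Their sample complexity estimate rests on

$$\tilde r=\min\Big\{\ell:\binom{\ell+q}{q}\ge\operatorname{rank}\phi(X)\Big\}.$$

They conjecture that rank minimization needs order $n\tilde r\log n$ entries. Their experiments also use a parameter count, asymptotic to $n\tilde r$, as a lower-bound curve for the relaxations. When $\phi(X)$ has the maximal rank $\binom{d+\alpha q}{d}$, the number $\tilde r$ is of order $d^\alpha$ for fixed $\alpha,q$. We ask how far below $\tilde r$ the relaxations can go.

**Related work.** Ongie et al. (2017) and Fan and Chow (2018) introduced Schatten penalties in feature space. The closest theory is due to Ongie et al. (2021), who give necessary conditions and sufficient conditions for identifying the lifted column space. Their necessary condition is again a feature-rank count. Goyens, Cartis, and Eftekhari (2021) prove convergence to stationary points for a related formulation. Xiang et al. (2021) give approximate recovery rates for ordinary nuclear norm minimization on smooth nonlinear data. In linear matrix recovery, taking $p<1$ weakens the known sufficient conditions (Malek-Mohammadi, Babaie-Zadeh, and Skoglund 2014). We know of no earlier exact recovery guarantee for polynomial kernels below the feature-rank count.

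Our proofs adapt the dual certificate method of Candès and Recht and the constraint vectors of Pimentel-Alarcón, Boston, and Nowak (2016).

**Contributions.** All results assume random latent points, random sampling, and $n$ at least a polynomial in $m$.

1. On sufficiently flat polynomial graphs in general position, PMC-S with $s=d+1$ and a suitably scaled kernel of degree $q\ge\alpha$ needs only $d+1$ entries per column (Theorem 1).
2. On an incoherent quadratic graph with $m=d(d+1)/2$ and curvature parameter $\varepsilon$, the nuclear norm with features $(1,x,\delta\,x\otimes x)$ has threshold sampling rate
$$\min\{1,\ d/m+\varepsilon^2/\delta^2+\delta^2d^2\}$$
up to powers of $\log n$ (Corollary 1).
3. In the same quadratic model with $\varepsilon=d^{-2}$, every fixed $p<1$ needs polynomially more entries than $p=1$, however the quadratic kernel is tuned (Corollary 2).

**Notation.**

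| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $\Vert M\Vert_{S_p}^p$ | $\sum_i\sigma_i^p(M)$ |
| $h_j$, $H_{i:}$ | column $j$ and row $i$ of a matrix $H$ |
| $(M;N)$ | $M$ stacked on $N$ |
| $P_j$ | projector onto the coordinates observed in column $j$ |
| $P_\perp$ | projector onto $\operatorname{range}(A)^\perp$ |
| $z^{(2)}$ | the vector $(z_az_b)_{a<b}$ |

## 2 Rank Minimization on Polynomial Graphs

We use the feature maps

$$\phi(x)=(c_0,\ x,\ c_2x^{\otimes2},\dots,c_qx^{\otimes q}),\qquad c_k>0. \tag{2}$$

Up to an overall factor, the kernel $(x^Ty+b)^q$ corresponds to $c_k^2=\binom qk b^{1-k}/q$. The coefficients affect the relaxations but not the rank.

For rank minimization, the familiar count is a true obstruction.

**Lemma 1.** *If every column has fewer than $\tilde r$ observed entries, then $X$ does not minimize the rank in (1).*

All proofs appear in the supplementary material. Our first model is a graph over $d$ linear coordinates that are unknown to the method.

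**Assumption 1.** Let $m>d$, $2\le\alpha\le q$, and $x_j=Az_j+\varepsilon g(z_j)$. All $d\times d$ minors of $A\in\mathbb R^{m\times d}$ are nonzero. The map $g$ is polynomial of degree at most $\alpha$, and some matrix $B$ satisfies $BA=I$ and $Bg\equiv0$. The $z_j$ are i.i.d. with a density of bounded support. Independently, each column is observed on a uniformly random set of $d+1$ rows.

**Example 1.** Let $m=\binom{d+\alpha}{\alpha}-1$. Apply a generic invertible matrix to the vector of nonconstant monomials of degree at most $\alpha$, and scale the nonlinear part by $\varepsilon>0$. This map satisfies Assumption 1. For $n\ge\binom{d+\alpha q}{d}$, almost surely $\operatorname{rank}X=m$ and $\operatorname{rank}\phi(X)=\binom{d+\alpha q}{d}$. Thus $\tilde r=\Theta(d^\alpha)$ for fixed $\alpha,q$, however small $\varepsilon$ is.

The second model permits quantitative results.

**Assumption 2.** Let $d\ge4$, $m\ge d^2/2$, and

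$$x_j=Az_j+\varepsilon Gz_j^{(2)},\qquad \varepsilon>0 .$$

The matrix $A$ has orthonormal columns, and its rows satisfy $\|a_i\|^2\le\mu d/m$. Moreover, $A^TG=0$ and $\|G\|\le1$. The $z_j$ are i.i.d. uniform on $[-\sqrt3,\sqrt3]^d$. Independently, each entry is observed with probability $\rho$. The model is *complete* if $[A,G]$ is a square orthogonal matrix, so that $m=d(d+1)/2$.

**Example 2.** The orthogonal discrete cosine matrix gives a complete model with $\mu=2$. For large $n$, the matrix $X/\sqrt n$ has $d$ singular values close to $1$ and $m-d$ close to $\varepsilon$.

## 3 Exact Recovery by the Relaxations

### 3.1 Truncated and Weighted Penalties

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge Cm^2\binom{d+\alpha q}{d}\log m$, where $C$ is an absolute constant. Fix $0<p\le1$ and weights*

$$0=w_1=\dots=w_{d+1}<w_{d+2}\le\dots\le w_n .$$

*There is $\tau>0$, depending on $A,g,q,n,p,w$ and the latent distribution, such that with probability at least $1-3e^{-m}$ the penalty $\mathcal R_3$ recovers $X$ whenever*

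$$c_0\ge1,\qquad \max_{k\ge2}c_k\le\tau,\qquad 0\le\varepsilon\le\tau\min_{k\ge2}c_k .$$

*In particular, this holds for $\mathcal R_2$ with $s=d+1$.*

The theorem covers the kernel $(x^Ty+b)^q$ with large $b$. In Example 1 it lowers the number of entries per column from order $d^\alpha$ to $d+1$. With only $d$ entries per column, almost every $d$-dimensional subspace would fit the observations.

**Remark 1.** The rows of $\varepsilon g(Z)$ already lie in the row space of $\phi(AZ)$. When $\varepsilon\ll c_k$, the true nonlinear term therefore adds little to the penalty. An incorrect completion creates new singular values proportional to its error. The rank cannot exploit this difference, because it charges the same for every nonzero singular value.

### 3.2 The Nuclear Norm

The value of $\tau$ in Theorem 1 is not explicit. For the nuclear norm, which needs no truncation index, we obtain an explicit condition.

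**Theorem 2.** *There is $C=C(\mu)$ with the following property. Suppose Assumption 2 holds, $n\ge m^C$, and $\phi(x)=(1,x,\delta\,x\otimes x)$. If*

$$\rho\ \ge\ (\log n)^C\Big(\frac dm+\frac{\varepsilon^2}{\delta^2}+\delta^2d^2\Big), \tag{3}$$

*then the nuclear norm recovers $X$ with probability at least $1-1/n$.*

Problem (1) is not a convex program even for the nuclear norm. The theorem compares $X$ with all feasible matrices, without any bound on their entries.

### 3.3 A Matching Lower Bound

**Theorem 3.** *For $0<p\le1$ there are constants $c,C>0$, depending only on $p$ and $\mu$, with the following property. Suppose Assumption 2 holds with a complete model, $n\ge m^C$, and $\rho\ge Cd\log n/m$. With probability at least $1-1/n$, simultaneously for all $0\le s\le\rho m$ and all maps $\phi(x)=(c_0,x,\delta\,x\otimes x)$ satisfying*

$$\rho\le c\min\Big\{1,\ \frac{\varepsilon^2}{\delta^2}+(d\delta^p)^{2/(2-p)}\Big\}, \tag{4}$$

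*the matrix $X$ does not minimize $\mathcal R_2$ in (1). Condition (4) holds for every $\delta>0$ if $\rho\le c\min\{1,d\varepsilon^p\}$.*

The case $s=0$ is $\mathcal R_1$. Failure persists when observations are deleted.

**Corollary 1.** *In a complete model with $n\ge m^{C(\mu)}$ and $\phi(x)=(1,x,\delta\,x\otimes x)$, let*

$$\rho_*=\min\{1,\ d/m+\varepsilon^2/\delta^2+\delta^2d^2\}.$$

*With probability at least $1-1/n$, the nuclear norm recovers $X$ if $\rho\ge(\log n)^{C(\mu)}\rho_*$, and fails to recover it if $\rho\le(\log n)^{-C(\mu)}\rho_*$.*

The value $\delta=\sqrt{\varepsilon/d}$ minimizes $\rho_*$. Up to logarithms, it requires $\min\{d^2,\ d+\varepsilon d^3\}$ entries per column.

**Corollary 2.** *Take a complete model with $\mu=2$ and $\varepsilon=d^{-2}$. Fix $p<1$, let $n=m^C$ for a sufficiently large fixed integer $C$, and let $d\to\infty$. With probability tending to one, the expected number $\rho m$ of entries per column obeys the following bounds.*

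| Penalty | Quadratic features | Entries per column |
|---|---|---|
| Nuclear norm | $c_0=1,\ \delta=d^{-3/2}$ | $d\,\mathrm{polylog}\,d$ suffice |
| Schatten-$p$ | any $c_0,\delta$ | at least $c\min\{d^2,d^{3-2p}\}$ needed |
| Rank | any $c_0,\delta$ | at least $cd^2$ needed |

**Remark 2.** The true feature matrix has order $d^4$ very small nonzero singular values. Lowering $p$ makes them expensive, so an incorrect completion of smaller feature rank becomes preferable. A closer surrogate for the rank is therefore a worse estimator in this example.

## 4 Transductive Learning

Transductive matrix completion stacks features on labels (Goldberg et al. 2010; Fan, Zhang, and Udell 2020). The user knows which rows are labels and may rescale them. Flatness can then be arranged even when the original matrix is far from rank $d$.

**Example 3.** Let the features be $A_0Z$, where $A_0\in\mathbb R^{d^2\times d}$ has orthonormal columns and bounded coherence. Let the real-valued labels be $G_0z_j^{(2)}$, where $G_0$ is an unknown orthogonal matrix. Draw $Z$ and $\Omega$ as in Assumption 2, with $n$ a sufficiently large power of $d$.

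The stacked matrix has $d(d+1)/2$ singular values of comparable size. By Lemma 1, rank minimization with quadratic features needs order $d^2$ entries per column. Now multiply the label rows by $\varepsilon=d^{-2}$, which only changes the coefficients of the monomial features. Theorem 2 applies with $A=(A_0;0)$, $G=(0;G_0)$ and $\delta=d^{-3/2}$. With high probability, it recovers all missing features and labels from $d\,\mathrm{polylog}\,d$ entries per column.

## 5 Conclusion

Feature rank limits rank minimization in PMC, but it does not limit the relaxations. On wide matrices from sufficiently flat polynomial graphs, a truncated penalty succeeds with $d+1$ entries per column. In the complete quadratic model, matching bounds describe how curvature, kernel scale and sampling rate trade off for the nuclear norm. We have not analyzed the RBF kernel, the truncation $s=m$ suggested by Fan, Zhang, and Udell, or whether their iterative algorithm reaches the global minimizer.

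# Supplementary Material

## A Two Elementary Lemmas

**Proof of Lemma 1.** Let $\ell=\tilde r-1$. An $m\times\ell$ matrix with nonzero maximal minors has a range that fits any $\ell$ prescribed coordinates. Complete every column inside this range. The resulting feature rank is at most $\binom{\ell+q}{q}<\operatorname{rank}\phi(X)$. ∎

**Lemma 2.** *Let $\Pi_0$ be an orthogonal projector, and suppose $E^TE\preceq aI+b\Pi_0$ with $a,b\ge0$. For $0<p\le1$,*

$$\|(E;K)\|_{S_p}^p-\|E\|_{S_p}^p\ge\sum_i\Big[\big(a+\sigma_i^2(K(I-\Pi_0))\big)^{p/2}-a^{p/2}\Big].$$

*Proof.* For some $k_p>0$ we have $x^{p/2}=k_p\int_0^\infty t^{p/2-1}\log(1+x/t)\,dt$. Hence the left side equals

$$k_p\int_0^\infty t^{p/2-1}\log\det\big(I+K(E^TE+tI)^{-1}K^T\big)\,dt .$$

Substitute $(E^TE+tI)^{-1}\succeq(I-\Pi_0)/(a+t)$ and integrate. ∎

## B Proof of Theorem 1

Put $R=\binom{d+\alpha q}{d}$. Let $\Pi$ project onto the vectors $(u(z_j))_{j\le n}$, where $u$ ranges over polynomials of degree at most $\alpha q$.

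**Lemma 3.** *With probability at least $1-2e^{-m}$, both statements hold.*

*(a) If $H$ vanishes on $\Omega$ and $P_\perp H(I-\Pi)=0$, then $H=0$.*

*(b) If $X_k\to AZ$ on $\Omega$ and $\sigma_{d+2}((\mathbf 1^T;X_k))\to0$, then $X_k\to AZ$.*

*Proof.* For a set $S$ of $d+1$ rows, let $a_S$ be a unit vector supported on $S$ and orthogonal to $\operatorname{range}(A)$. It is unique up to sign, and all its entries on $S$ are nonzero. For each $d$-set $T$, the vectors $a_{T\cup\{i\}}$, $i\notin T$, therefore form a basis of $\operatorname{range}(A)^\perp$. Let $S_j$ be the observed set of column $j$.

(a) We have $P_\perp h_j=D(z_j)$ for a polynomial map $D$ into $\operatorname{range}(A)^\perp$ of degree at most $\alpha q$. Also $a_{S_j}^TD(z_j)=0$ for all $j$. A fixed nonzero $D$ is nonzero almost everywhere. By the basis property, it violates a new such constraint with probability at least $1/m$.

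Thus each column lowers the dimension of the surviving maps with conditional probability at least $1/m$, until that dimension is zero. The initial dimension is at most $mR$. By Chernoff's bound, only $D=0$ survives, except with probability $e^{-m}$. Then $h_j\in\operatorname{range}(A)$ vanishes on $S_j$, so $h_j=0$.

(b) For $U\in\mathbb R^{(m+1)\times(d+1)}$, let $U_S$ consist of its rows indexed by $\{0\}\cup S$. Consider the sets

$$\mathcal B(U,\eta)=\big\{(S,z):\det[U_S,(1;A_Sz)]^2>\eta^2\det(U_S^TU_S)\big\}.$$

When $U_S$ has full rank, the inequality says that $(1;A_Sz)$ is farther than $\eta$ from its range. The inequality has degree $O(d)$ in $O(md)$ parameters, so the family has VC dimension $O(md\log(d+1))$ (Goldberg and Jerrum 1995). By the $\epsilon$-net theorem (Blumer et al. 1989), except with probability $e^{-m}$, every such set of probability at least $1/(2m)$ contains a sample point.

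Choose $U_k$ whose range is within $o(1)$ of every column of $(\mathbf 1^T;X_k)$. After an arbitrarily small perturbation, every $(U_k)_S$ has full rank. For some $\eta_k\to0$, the set $\mathcal B(U_k,\eta_k)$ contains no sample point, so its probability is below $1/(2m)$. By averaging, there is a $d$-set $T$ such that

$$\Pr_z\big[(T\cup\{i\},z)\in\mathcal B(U_k,\eta_k)\big]<1/2\qquad\text{for every }i\notin T .$$

Pass to a subsequence on which $T$ is fixed and the unit normals to the ranges of $(U_k)_{T\cup\{i\}}$ converge. Each limiting normal annihilates $(1;A_{T\cup\{i\}}z)$ on a set of probability at least $1/2$, hence for all $z$. It therefore equals $\pm(0;a_{T\cup\{i\}})$.

Extended by zeros, the normals are orthogonal to $\operatorname{range}(U_k)$. Consequently column $j$ of $X_k$ satisfies $\|P_\perp x_{k,j}\|=o(1+\|x_{k,j}\|)$. The linear map $x\mapsto(P_\perp x,P_jx)$ is injective, so $\|x_{k,j}-Az_j\|=o(1+\|x_{k,j}\|)$. Thus $x_{k,j}\to Az_j$. The argument applies to every subsequence, which proves (b). ∎

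Fix a sample satisfying Lemma 3 for which $(\mathbf 1^T;Z)$ has rank $d+1$. It suffices to find $\tau>0$ for each such sample. By continuity of probability, one deterministic $\tau$ then works outside a further event of probability $e^{-m}$.

Suppose no $\tau$ works. Along a sequence $\tau\to0$, there are admissible parameters and feasible matrices $\hat X=X+H$, with $H\ne0$, such that $\mathcal R_3(\hat\Phi)\le\mathcal R_3(\Phi)$. Here $\Phi=\phi(X)$ and $\hat\Phi=\phi(\hat X)$. Constants below may depend on the fixed sample, but not on $\tau,\varepsilon,c_k$.

We have

$$\Phi=(c_0\mathbf 1^T;AZ;0)+O(\tau). \tag{5}$$

Thus $\sigma_{d+1}(\Phi)$ is bounded below and $\sigma_{d+2}(\Phi)=O(\tau)$. Comparing penalties gives $\sigma_{d+2}(\hat\Phi)=O(\tau)$. Since $c_0\ge1$, Lemma 3(b) gives $H\to0$. If $\iota$ denotes inclusion into the linear block of feature space, then

$$\hat\Phi-\Phi=\iota H+O(\tau\|H\|).$$

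Let $P$ and $Q$ project away from the leading $d+1$ left and right singular vectors of $\Phi$. Define $\hat Q$ likewise for $\hat\Phi$, and put $E=P\Phi=\Phi Q$. The singular value gap is bounded below, so Wedin's perturbation bound gives $\|\hat Q-Q\|=O(\|H\|)$. Since $\|P\hat\Phi\|=o(1)$,

$$P\hat\Phi\hat Q=E+P\iota HQ+o(\|H\|).$$

Multiply (5) on the left by $P$ and on the right by a fixed right inverse of $Z$ whose columns sum to zero. This gives $P\iota A=O(\tau)$.

Let $N$ project onto $\ker\Phi^T$. For a unit vector $u\perp\operatorname{range}(A)$, the polynomial $u^Tx-\varepsilon u^Tg(Bx)$ vanishes on every column of $X$. It has a coefficient vector $\iota u+O(\tau)$ in the features (2). Hence $(I-N)\iota P_\perp=O(\tau)$, and

$$P\hat\Phi\hat Q=E+K+o(\|H\|),\qquad K=N\iota P_\perp HQ .$$

We have $E^TK=0$, $E=E\Pi$, and $Q(I-\Pi)=I-\Pi$. Lemma 3(a) gives $\|K(I-\Pi)\|\ge c\|H\|$ for some fixed $c>0$.

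Write $\mathcal T(M)=\sum_{i\le n-d-1}w_{d+1+i}\sigma_i^p(M)$. This quantity does not increase under multiplication by a projector. By Weyl's inequality, $|\mathcal T(M)-\mathcal T(M')|=O(\|M-M'\|^p)$. Every singular value of $E+K$ is at least the corresponding one of $E$, and both matrices have rank at most $n-d-1$. Lemma 2 with $a=0$ now yields

$$\begin{aligned}\mathcal R_3(\hat\Phi)=\mathcal T(\hat\Phi\hat Q)&\ge\mathcal T(E+K)-o(\|H\|^p)\\&\ge\mathcal R_3(\Phi)+\big(w_{d+2}c^p-o(1)\big)\|H\|^p .\end{aligned}$$

This is a contradiction. ∎

## C Sampling Estimates

In this section Assumption 2 holds, $n\ge m^C$, and $\rho\ge Cd\log n/m$, with $C$ large. Put $g(z)=Gz^{(2)}$ and $\bar a=\sqrt{\mu d/m}$. For matrices with $n$ columns, define

$$|M|_F=\frac{\|M\|_F}{\sqrt n},\qquad |M|_*=\frac{\|M\|_*}{\sqrt n},\qquad\langle M,N\rangle=\frac{\operatorname{Tr}M^TN}{n}.$$

Let $\Pi$ project onto evaluations of polynomials of degree at most four, and set

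$$\beta(H)=\sqrt\rho\sum_i|(H\Pi)_{i:}|_F .$$

We write $a\lesssim b$ for $a\le(\log n)^{O(1)}b$. Exponents written $O(1)$ may depend on $\mu$, but not on $C$. A set of columns is *sparse* if its size is at most $m^{O(1)}n^{3/4}$.

We use two standard tail bounds, each valid except with probability $n^{-4}$.

- A fixed polynomial $u$ of degree at most eight satisfies $|u(z)|\lesssim\mathbb E|u(z)|$ (Carbery and Wright 2001).
- For fixed vectors $b_i$ and independent Bernoulli$(\rho)$ variables $\chi_i$, the vector Bernstein inequality gives
$$\Big\|\sum_i(\chi_i-\rho)b_i\Big\|\lesssim\Big(\rho\sum_i\|b_i\|^2\Big)^{1/2}+\max_i\|b_i\| .$$

The following events, and those introduced later, have total failure probability below $1/n$.

**(E1)** For all polynomials of degree at most four, the empirical and population second moments agree within a factor of two. Also $\Pi_{jj}\le m^{O(1)}/n$. This follows from Hoeffding's inequality for the Gram matrix of the product Legendre basis. In particular, if $I_J$ projects onto a sparse set $J$, then

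$$\|\Pi I_J\|\le m^{O(1)}n^{-1/8}. \tag{6}$$

**(E2)** For every $j$, we have $\frac\rho2I\preceq A^TP_jA\preceq2\rho I$ and $\operatorname{Tr}P_j\le2\rho m$. These are Chernoff bounds (Tropp 2012).

**(E3)** Let $u$ be any polynomial of degree at most ten in the latent point and the sampling indicators of a column. If $\Pr[u>0]\le1/n$, then $u>0$ on at most $n^{3/4}$ sample columns. This follows from the uniform VC inequality, since these polynomials form a linear space of dimension $m^{O(1)}$. Because the statement is uniform, $u$ may depend on the sample.

**Lemma 4.** *Every $H$ vanishing on $\Omega$ satisfies $\beta(H)\lesssim|P_\perp H(I-\Pi)|_*$.*

*Proof.* Write each observed set as the union of two independent Bernoulli sets of rate $\rho'\in[\rho/2,\rho]$, with projectors $P'$ and $P''$. Put $K=P''A(A^TP''A)^{-1}$ if $A^TP''A\succeq\rho'I/2$, and $K=0$ otherwise. As in (E2), the first case holds for all sample columns.

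Let $\gamma:\mathbb R^d\to\mathbb R^m$ have degree at most four, with $\mathbb E\gamma_i^2\le2$ for all $i$. Define

$$\xi=(I-KA^T)(P'/\rho'-I)\gamma(z).$$

Then $\gamma(z)+\xi$ is supported on the observed set, $A^T\xi=0$ on all sample columns, and $\mathbb E[\xi\mid z]=0$. Moreover,

$$\mathbb EKK^T\preceq\frac4{\rho'^2}\,\mathbb E[P''AA^TP'']\preceq4\Big(1+\frac{\bar a^2}{\rho'}\Big)I .$$

The covariance of $(P'/\rho'-I)\gamma(z)$ is at most $2I/\rho'$, and this vector is independent of $K$. Hence $\mathbb E\xi\xi^T\preceq O(1/\rho)I$.

The vector $\xi$ is linear in the $m^{O(1)}$ Legendre coefficients of $\gamma$, through a random matrix with entries bounded by $m^{O(1)}$. Apply Hoeffding's inequality to the pairwise products of these entries and to their products with the Legendre basis. Simultaneously for all admissible $\gamma$, the sample matrix $\Xi$ then satisfies

$$\|\Xi\|/\sqrt n=O(\rho^{-1/2}),\qquad|\Xi\Pi|_F\le1/2 .$$

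Choose $\gamma$ so that the rows of $\gamma(Z)$ are the rows of $H\Pi$, with each nonzero row normalized in $|\cdot|_F$. Since $\langle\gamma(Z)+\Xi,H\rangle=0$,

$$\frac{\beta(H)}{\sqrt\rho}=-\langle\Xi,H\rangle\le O(\rho^{-1/2})\,|P_\perp H(I-\Pi)|_*+\frac12|H\Pi|_F .$$

The last term is at most half of the left side. ∎

**Lemma 5.** *Let $F=F\Pi$, and let $S\succeq0$ satisfy $A^TS=0$. For all $j$ outside a sparse set, every solution of $P_j(Av+f_j+S^{1/2}\xi+e)=0$ obeys*

$$\|v\|\lesssim\frac{\beta(F)+\sqrt{\operatorname{Tr}S}\,\|\xi\|}{\sqrt{\rho d}}+\frac{\|e\|}{\sqrt\rho}.$$

*Proof.* Put $a=\beta(F)$ and $b=\operatorname{Tr}S$. Call row $i$ *heavy* if $|F_{i:}|_F>\sqrt\rho\,a$ or $S_{ii}>\rho b$. There are at most $2/\rho$ heavy rows. Let $L$ project onto the remaining rows.

Consider a fresh column with latent point $z$ and sampling projector $P$, and regard $F$ as a polynomial map. Each of the following holds except with probability $1/n$.

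First, only $O(\log n)$ heavy rows are observed.

Second, $\|A^TPLS^{1/2}\|_F\lesssim\bar a\sqrt{\rho b}$. Indeed, the mean of this matrix is $-\rho A^T(I-L)S^{1/2}$, whose norm is at most $\bar a\sqrt{2\rho b}$. Both terms in Bernstein's bound are at most $\bar a\sqrt{\rho b}$.

Third, $\|A^TPLF(z)\|\lesssim\bar a\sqrt\rho\,a$. To see this, condition on a point $z$ with $|F_i(z)|\lesssim|F_{i:}|_F$ for all $i$. The mean and both Bernstein terms are then bounded using

$$\sum_i|F_{i:}|_F=\frac a{\sqrt\rho},\qquad |LF|_F\le a,\qquad\max_i|(LF)_{i:}|_F\le\sqrt\rho\,a .$$

Each of the three conclusions is a polynomial inequality of degree at most ten. By (E3), they hold outside a sparse set of sample columns. The first, together with (E2), gives $A^TP_jLA\succeq\rho I/4$. Now use

$$v=-(A^TP_jLA)^{-1}A^TP_jL\,(f_j+S^{1/2}\xi+e).$$

The operator acting on $e$ has norm at most $2/\sqrt\rho$. Finally, $\bar a/\sqrt\rho\lesssim(\rho d)^{-1/2}$ because $m\ge d^2/2$. ∎

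**Lemma 6.** *Let $H$ vanish on $\Omega$, and write $P_\perp H(I-\Pi)=E+D$ with $A^TE=0$. There is a sparse set such that, for every $J$ containing it,*

$$\sqrt{\rho d}\,|A^THI_{J^c}|_F\lesssim\beta(H)+|E|_*+\sqrt d\,|DI_{J^c}|_F .$$

*Proof.* Put $S=(EE^T/n)^{1/2}$. The columns of $E$ can be written $S^{1/2}\xi_j$ with $\frac1n\sum_j\|\xi_j\|^2=\operatorname{Tr}S=|E|_*$. Apply Lemma 5 to

$$H=AA^TH(I-\Pi)+H\Pi+E+D .$$

This bounds $A^TH(I-\Pi)$ outside $J$. The remaining term satisfies $|A^TH\Pi|_F\le\bar a\beta(H)/\sqrt\rho$. ∎

## D Proof of Theorem 2

Put $\theta=(\log n)^{-C/2}$. Condition (3) gives

$$\sqrt{d/m},\ \ \varepsilon/\delta,\ \ \delta d\ \le\ \theta\sqrt\rho,\qquad\varepsilon d\le\theta^2\rho. \tag{7}$$

We choose $C$ so that $\theta$ dominates all logarithmic factors hidden below. By (7), these factors, $1/\theta$ and $1/\rho$ are all at most $m^{O(1)}$.

Let $\hat X=X+H^0$ be feasible with $|\hat\Phi|_*\le|\Phi|_*$. We prove that $H^0=0$.

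**Step 1: a first bound on the error.** Let $\Phi_0=(\mathbf 1^T;AZ)$. We use $|M|_*\le\sqrt{\operatorname{rank}M}\,|M|_F$. The matrices with columns $z$, $g$, $z\otimes z$, $z\otimes g$ and $g\otimes g$ then have norms $O(d)$, $O(d^2)$, $O(d^2)$, $O(d^3)$ and $O(d^4)$, respectively. By (7),

$$|\Phi|_*\le|\Phi_0|_*+O(\delta d^2),\qquad|\Phi|_*+|X|_*=O(d).$$

Put $\kappa_0=|P_\perp H^0(I-\Pi)|_*$. Let $Y^0$ be the linear block of $\sqrt n$ times the polar factor of $\Phi_0$. Dropping the quadratic rows of $\hat\Phi$ and using nuclear norm duality gives

$$|\hat\Phi|_*\ge|\Phi_0|_*+\langle Y^0,H^0\rangle+\kappa_0-O(\varepsilon d^2).$$

We have $Y^0=AA^TY^0\Pi$, so every row of $Y^0$ has normalized norm at most $\bar a$. Lemma 4 gives $|\langle Y^0,H^0\rangle|\lesssim\theta\kappa_0$. Hence

$$\kappa_0+\beta(H^0)\lesssim\delta d^2\le\sqrt\rho\,d .$$

It follows that $|P_\perp H^0|_*\le\kappa_0+\beta(H^0)/\sqrt\rho\lesssim d$. Lemma 6 with $D=0$ gives $|A^TH^0I_{J_0^c}|_F\lesssim\sqrt d$ for a sparse set $J_0$. Therefore

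$$|P_\perp\hat X|_*\lesssim d,\qquad|H^0I_{J_0^c}|_*\lesssim d. \tag{8}$$

**Step 2: removing expensive columns.** Put $\Sigma=\Phi\Phi^T/n$, $Y=\Sigma^{-1/2}\Phi$, and

$$\psi_j=\phi(x_j)^T\Sigma^{-1/2}\phi(x_j),$$

with inverses taken on ranges. Define $\hat\Sigma$ and $\hat\psi_j$ in the same way from $\hat\Phi$.

By (E1) and operator monotonicity, $\psi_j\le\sqrt2\,\phi(x_j)^T(\mathbb E\Sigma)^{-1/2}\phi(x_j)$. The right side is a fixed nonnegative polynomial in $z_j$, of degree at most eight and mean $O(d)$. Thus we may assume $\psi_j\lesssim d$ for all $j$.

Let $\mathcal K=\{j:\hat\psi_j>2\psi_j\}$. Define

$$H=H^0I_{\mathcal K^c},\qquad V=A^TH,\qquad U=\varepsilon\big(g(Z+V)-g(Z)\big),$$

$$N=P_\perp H-U,\qquad\kappa=|N(I-\Pi)|_*,\qquad\tilde\Phi=\phi(X+H).$$

There is a linear map on feature space of the form

$$\mathcal E(t_0,t_1,t_2)=P_\perp t_1-(\varepsilon/\delta)\tilde Gt_2,\qquad\|\tilde G\|\le1,$$

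such that $\mathcal E\phi(x)=P_\perp x-\varepsilon g(A^Tx)$. It satisfies $\|\mathcal E\|\le2$, $\mathcal E\Phi=0$ and $\mathcal E\tilde\Phi=N$.

Let $Y^\perp$ be $\frac12\sqrt n\,\mathcal E^T$ times the polar factor of $N(I-\Pi)$. Its row and column spaces are orthogonal to those of $\Phi$. Hence $\|Y+Y^\perp\|\le\sqrt n$, and $\langle Y^\perp,\tilde\Phi\rangle=\kappa/2$.

Concavity of $\Sigma\mapsto\operatorname{Tr}\Sigma^{1/2}$ gives

$$|\hat\Phi|_*\ge|\hat\Phi I_{\mathcal K^c}|_*+\frac1{2n}\sum_{j\in\mathcal K}\hat\psi_j .$$

Pair $\hat\Phi I_{\mathcal K^c}=\tilde\Phi-\Phi I_{\mathcal K}$ with $Y+Y^\perp$. Since $\langle Y,\Phi\rangle=|\Phi|_*\ge|\hat\Phi|_*$, we obtain

$$0\ \ge\ \langle Y,\tilde\Phi-\Phi\rangle+\frac\kappa2+\frac1n\sum_{j\in\mathcal K}\Big(\frac{\hat\psi_j}2-\psi_j\Big). \tag{9}$$

For $j\notin\mathcal K$, write $\phi(\hat x_j)=\hat\Sigma^{1/4}\eta_j$ with $\|\eta_j\|^2=\hat\psi_j\lesssim d$. Since $\|\hat\Sigma^{1/2}\|=O(d)$, this gives $\|\hat x_j\|\lesssim d$. Also $\|u_j\|\le\varepsilon(2\|z_j\|+\|v_j\|)\|v_j\|$. By (7), for every $j$,

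$$\|h_j\|\lesssim d,\qquad\|u_j\|\le\tfrac14\sqrt\rho\,\|v_j\|. \tag{10}$$

We need a better bound for most columns. Let $T(t_0,t_1,t_2)=P_\perp t_1$ and $S=T\hat\Sigma^{1/2}T^T$. By (8),

$$\operatorname{Tr}S=\langle T\hat\Sigma^{-1/2}\hat\Phi,\,T\hat\Phi\rangle\le|P_\perp\hat X|_*\lesssim d .$$

For $j\notin\mathcal K$ we have $h_j=Av_j+S^{1/2}\xi_j-\varepsilon g(z_j)$ with $\|\xi_j\|\le\|\eta_j\|$. Lemma 5 with $F=0$ gives

$$\|v_j\|\lesssim\sqrt{d/\rho}\quad\text{outside a sparse set }J_1. \tag{11}$$

**Step 3: $\kappa$ controls the remaining error.** Apply Lemma 6 with $E=N(I-\Pi)$ and $D=U(I-\Pi)$. Let $J$ be the union of its sparse set with $J_0$ and $J_1$. A prime on a matrix now denotes multiplication by $I_{J^c}$. Let $\zeta$ stand for any nonnegative quantity bounded by $m^{O(1)}n^{-1/8}|H|_F$.

By (10), $|U|_F$ and $|N|_F$ are $O(|H|_F)$. By (6), every term obtained from $H$, $U$ or $N$ by multiplying by $\Pi I_J$ or $I_J\Pi$ is therefore of size $\zeta$.

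Put $\omega=\sqrt{\rho d}\,|V'|_F$. Since $\operatorname{rank}U\le d^2$, (11) and (7) give

$$|U'|_*\le d\,|U'|_F\lesssim\frac{\varepsilon d}{\rho}\,\omega\le\theta^2\omega .$$

Since $|D'|_F\le2|U'|_F+\zeta$, Lemma 6 gives

$$\omega\lesssim\beta(H)+\kappa+\theta^2\omega+\zeta .$$

The matrix $H'$ vanishes on $\Omega$. Moreover $N'=(N(I-\Pi))'+N\Pi-N\Pi I_J$, so $|N'(I-\Pi)|_*\le\kappa+\zeta$. Lemma 4 gives

$$\beta(H)\le\beta(H')+\zeta\lesssim\kappa+|U'|_*+\zeta .$$

Combining these three inequalities and absorbing the terms $\theta^2\omega$, we get

$$\omega+\beta(H)+|U'|_*\lesssim\kappa+\zeta .$$

Consequently,

$$|N|_*\le\kappa+|H\Pi|_*+|U\Pi|_*\lesssim\kappa/\sqrt\rho+\zeta .$$

For every column, $P_j(Av_j+n_j+u_j)=0$. By (E2) and (10), this implies $\|h_j\|=O(\|n_j\|/\sqrt\rho)$. Thus $|H|_F\lesssim\kappa/\rho+\zeta$. Since $n\ge m^C$, we can absorb $\zeta$ into the left side. Using also $|H'|_*\le\sqrt d\,|V'|_F+|N|_*+|U'|_*$, we conclude that

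$$|H|_F\lesssim\kappa/\rho,\qquad\zeta\le\theta\kappa,\qquad\beta(H)\lesssim\kappa,\qquad|H'|_*\lesssim\kappa/\sqrt\rho. \tag{12}$$

**Step 4: the first term of (9).** Let $Y_1$ and $Y_2$ be the linear and quadratic blocks of $Y$. With tensor products taken column by column,

$$\langle Y,\tilde\Phi-\Phi\rangle=\langle Y_1,H\rangle+\delta\langle Y_2,\ X\otimes H+H\otimes X+H\otimes H\rangle .$$

Since $\mathcal EY=0$, we have $P_\perp Y_1=(\varepsilon/\delta)\tilde GY_2$. Every row of $Y_1$ therefore has normalized norm at most $\bar a+\varepsilon/\delta$. As $Y=Y\Pi$,

$$|\langle Y_1,H\rangle|\le(\bar a+\varepsilon/\delta)\,\beta(H)/\sqrt\rho\lesssim\theta\kappa .$$

For the quadratic term, (E1) and (10) bound all columns of $Y$, $X$ and $H$ by $m^{O(1)}$. By Cauchy–Schwarz, any sparse set of columns contributes at most $\zeta$. In particular, we may replace $H$ by $H'$.

Expand $X$ and $H'$ in their singular value decompositions. For any two of their left singular vectors $u,u'$, the row $(u\otimes u')^TY_2$ evaluates a polynomial of degree at most four and has normalized norm at most one. By (E1), the polynomial tail bound and (E3), all these $O(m^2)$ rows have entries $\lesssim1$ outside one sparse set. On the remaining columns, apply Cauchy–Schwarz to each pair of right singular vectors. By (8), (12) and (7), the quadratic term is

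$$\lesssim\delta\big(|X|_*+|H'|_*\big)|H'|_*+\zeta\lesssim\delta d\,\kappa/\sqrt\rho+\zeta\lesssim\theta\kappa .$$

For large $C$ we therefore have $|\langle Y,\tilde\Phi-\Phi\rangle|\le\kappa/4$. Every summand over $\mathcal K$ in (9) is positive, so $\mathcal K=\emptyset$ and $\kappa=0$. By (12), $H^0=H=0$. ∎

## E Proofs of Theorem 3 and the Corollaries

We work on (E1), (E2), and the event $\frac1n\sum_j\|P_jg(z_j)\|^2\le2\rho m$, which follows from Hoeffding's inequality. In this section all feature matrices are divided by $\sqrt n$. Constants depend only on $p$ and $\mu$.

**A competing completion.** We may assume that $\rho$ is below a small constant. By (E2), the observed rows of $P_\perp$ in any column form a matrix with smallest singular value at least $1/\sqrt2$.

Let $\Gamma$ be an $m\times k$ standard Gaussian matrix, with $k=\lceil50\rho m\rceil$. For $\ell\le k$, an $\ell\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt k-\sqrt\ell-t$, except with probability $e^{-t^2/2}$. Take $\ell\le2\rho m$ and $t=\sqrt{2\rho m}$, and use a union bound over the columns. With positive probability, $\|\Gamma\|\le3\sqrt m$ and every observed row submatrix of $P_\perp\Gamma$ has smallest singular value at least $3\sqrt{\rho m}$. Fix such a $\Gamma$.

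There are then vectors $b_j\in\operatorname{range}(P_\perp\Gamma)$ with

$$P_jb_j=P_jg(z_j),\qquad\|b_j\|\le\|P_jg(z_j)\|/\sqrt\rho .$$

Thus $\hat x_j=Az_j+\varepsilon b_j$ defines a feasible completion. Moreover, $\frac1n\sum_j\|b_j\|^2=O(m)$ and $\max_j\|b_j\|^2=O(m/\rho)$.

The kernel is rotation invariant, so we use the coordinates given by $[A,G]$. Up to an isometry, both $\Phi$ and $\hat\Phi$ consist of the common block $\Psi$, with columns $(c_0,z,\delta\,z\otimes z)$, followed by

$$\varepsilon y,\qquad\sqrt2\,\delta\varepsilon\,z\otimes y,\qquad\delta\varepsilon^2\,y\otimes y. \tag{13}$$

Here $y_j=z_j^{(2)}$ for $\Phi$, and $y_j=G^Tb_j$ for $\hat\Phi$.

**Cost of the competitor.** For $\hat\Phi$, the blocks (13) have ranks at most $k$, $dk$ and $k^2$. Their Frobenius norms are $O(\varepsilon\sqrt m)$, $O(\delta\varepsilon\sqrt{dm})$ and $O(\delta\varepsilon^2m/\sqrt\rho)$.

We use the subadditivity of $\|\cdot\|_{S_p}^p$ and the bound $\|M\|_{S_p}^p\le(\operatorname{rank}M)^{1-p/2}\|M\|_F^p$. Adding rows cannot decrease the leading singular values, and $\rho^{2-3p/2}\le\rho^{1-p/2}$. Therefore

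$$\mathcal R_2(\hat\Phi)-\mathcal R_2(\Psi)\le C_1\rho^{1-p/2}\,m\varepsilon^p\big[1+d\delta^p+m(\delta\varepsilon)^p\big]. \tag{14}$$

**Cost of the truth.** We apply Lemma 2 three times, each time keeping only part of (13).

First, let $\Pi_0$ project onto evaluations of affine functions. The covariance of $z\otimes z$ is at most $2I$, so (E1) gives $\|\Psi(I-\Pi_0)\|\le2\delta$. Hence $\Psi^T\Psi\preceq8\delta^2I+b\Pi_0$ for some $b$. The monomials $z_az_b$ with $a<b$ are orthonormal and orthogonal to affine functions. By (E1), the first block in (13), multiplied by $I-\Pi_0$, has $\binom d2$ singular values at least $\varepsilon/\sqrt2$. It increases $\|\Psi\|_{S_p}^p$ by at least a constant times

$$m\varepsilon^p\min\{1,(\varepsilon/\delta)^{2-p}\}.$$

Next, let $\Pi_0$ project onto evaluations of quadratics, and take $a=0$. The second block contains $\binom d3$ distinct squarefree cubic monomials, and the third contains $\binom d4$ distinct squarefree quartic monomials. These are orthonormal and orthogonal to all quadratics. They give increments of at least a constant times $dm(\delta\varepsilon)^p$ and $m^2(\delta\varepsilon^2)^p$, respectively.

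The full increment is at least each of these three, so

$$\|\Phi\|_{S_p}^p-\|\Psi\|_{S_p}^p\ge c_1m\varepsilon^p\big[\min\{1,(\varepsilon/\delta)^{2-p}\}+d\delta^p+m(\delta\varepsilon)^p\big]. \tag{15}$$

To account for truncation, multiply $\Phi$ by the projector onto its leading $s$ right singular vectors and use subadditivity. The sum of its leading $s$ terms exceeds that of $\Psi$ by at most $s^{1-p/2}$ times the sum of the $p$th powers of the Frobenius norms in (13). For $\Phi$, those norms are $O(\varepsilon\sqrt m)$, $O(\delta\varepsilon\sqrt{dm})$ and $O(\delta\varepsilon^2m)$. Since $s\le\rho m$, the excess is at most a constant times the right side of (14).

Comparing (14) and (15), we get $\mathcal R_2(\hat\Phi)<\mathcal R_2(\Phi)$ whenever

$$\rho^{1-p/2}\le c_2\min\{1,\ (\varepsilon/\delta)^{2-p}+d\delta^p\}$$

for a small constant $c_2$. This follows from (4) when $c$ is small. Finally, a sum dominates a weighted geometric mean, so

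$$\frac{\varepsilon^2}{\delta^2}+(d\delta^p)^{2/(2-p)}\ge\Big(\frac{\varepsilon^2}{\delta^2}\Big)^{p/2}d\delta^p=d\varepsilon^p .$$

This proves Theorem 3. ∎

**Proof of Corollary 1.** Theorem 2 gives recovery. For failure, put $t=\min\{1,\varepsilon^2/\delta^2+\delta^2d^2\}$, and let $c,C$ be the constants of Theorem 3 for $p=1$.

If $ct\ge Cd\log n/m$, apply Theorem 3 at rate $ct$ and delete observations.

Otherwise $\rho_*=O(d\log n/m)$, and it suffices to treat $\rho\le d/(2m)$. By Markov's inequality, some column $j$ then has fewer than $d$ observed entries, with probability at least $1-2^{-n}$. Condition on $\Omega$ and on the other columns. The set of $z_j$ for which $X$ is recovered is semialgebraic, and the observed coordinates of column $j$ are injective on it. This set therefore has dimension below $d$, and hence probability zero. ∎

**Proof of Corollary 2.** For $\delta=d^{-3/2}$, all three terms in (3) are $O(1/d)$, which gives the first row.

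For fixed $p<1$, the rate $c\min\{1,d^{1-2p}\}$ eventually exceeds $Cd\log n/m$. Theorem 3 then gives the second row.

Finally, $\operatorname{rank}\phi(X)\ge\binom d4$ almost surely. At a small constant rate $\rho$, (E2) bounds the number of observations in every column by $2\rho m<\tilde r$. Lemma 1 gives the third row. ∎
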